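# Robust Control via Convex Hulls: Gain Scheduling and the Parity of Repeated Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust synthesis with constant symmetric and skew-symmetric scalings reduces to Linear Matrix Inequalities (LMIs) and one non-convex equation, $(S+T)^{-1}=\Sigma+\Gamma$. Deleting the equation gives the gain-scheduling problem, the usual convex lower bound. We ask what the equation implies convexly, and we determine the convex hull of its solutions exactly. A real parameter repeated an even number of times contributes no constraint. One repeated an odd number $n$ of times contributes an LMI of size $2n$. The resulting bound is the best obtainable by replacing the equation with a convex condition that depends only on the uncertainty structure.

For full-block scalings we treat every compact convex uncertainty set with zero in its relative interior. Gain scheduling is then the convex hull of robust synthesis if and only if one invertible matrix $J$ makes $J\Delta$ skew-symmetric for all uncertainties $\Delta$.

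Finally, for each odd $n$ we give a plant on which the new bound equals the optimal scaled performance, namely one. On these plants the gain-scheduling bound is zero, and any positive bound proved by sums of squares requires degree $\Omega(n)$.

**Key words.** Linear Matrix Inequalities, parametric uncertainty, convex relaxation, gain scheduling, sums of squares.

## 1 Introduction

Robust output-feedback design for a plant with Linear Fractional Transformation (LFT) uncertainty differs from a convex problem by a single equation. In the formulation of Apkarian and Tuan [2], a controller meeting the scaled performance test exists exactly when certain LMIs have a solution with

$$(S+T)^{-1}=\Sigma+\Gamma . \tag{1}$$

Here $S,\Sigma$ are positive definite scalings and $T,\Gamma$ are skew-symmetric ones. The same LMIs without (1) characterize Linear Parameter-Varying (LPV), or gain-scheduled, controllers [8, 18].

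In [6], El Ghaoui, Oustry and AitRami handle symmetric inversion constraints by successive linearization. In [20], Yamada and Hara develop a global search over diagonal scalings. Apkarian and Tuan [2] express (1) as the vanishing of a concave function of slack variables, and combine local descent with branch and bound. Their search on the performance level uses the LPV value as its lower bound. Gain scheduling also supplies lower bounds in the dual iteration of Holicki and Scherer [10]. Converging bounds of increasing size come from the sum-of-squares hierarchies of Henrion and Lasserre [9] and Scherer and Hol [17]. Lee [13] studies the different question of exact convex reformulation.

When $T=\Gamma=0$, the natural relaxation of (1) is $\Sigma\ge S^{-1}$, the coupling condition of Packard [15] and of Apkarian and Gahinet [1]. This inequality is false once skew-symmetric scalings are allowed. *Is anything convex lost when (1) is simply deleted?* We are not aware of earlier work on this question. Our answer has three parts.

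- **The convex hull.** We compute the convex hull of the solutions of (1) for all block-diagonal structures of [2] (Theorem 3.2). It is the LPV set exactly when every block is a real parameter repeated an even number of times. Each odd block adds one small LMI, which appears to be new for sizes $3,5,7,\dots$ No convex replacement of (1) that is valid for all plants with the given structure yields a better bound (Theorem 3.4).

- **General uncertainty sets.** For full-block scalings, and any compact convex uncertainty set with zero in its relative interior, we characterize when the LPV set is the convex hull (Theorem 4.2). Parity is replaced by an algebraic condition, and a single static plant detects its failure.

- **Separation from sums of squares.** For one parameter repeated an odd number $n$ of times, each linear inequality that the hull adds to the LPV set needs sum-of-squares degree $\Omega(n)$. On explicit plants the new LMI is exact, while certificates of lower degree give no positive bound (Proposition 5.1 and Theorem 5.2).

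Section 2 recalls the synthesis conditions and gives a motivating example. Sections 3, 4 and 5 treat the three points in turn. An algebraic lemma is proved in Appendix A.

We write $\operatorname{co}$ for the convex hull, $\operatorname{Tr}$ for the trace, $\|\cdot\|$ for the spectral norm and $e_i$ for the coordinate vectors. The transpose $M^T$ involves no conjugation, even for complex $M$. We use twice the fact that, in finite dimension, an open subset of the closure of a convex set lies in that convex set.

## 2 Problem statement and a motivating example

Consider the real plant

$$
\begin{bmatrix}\dot x\\ q\\ z\\ y\end{bmatrix}=
\begin{bmatrix}A&B_\Delta&B_1&B_2\\ C_\Delta&D_{\Delta\Delta}&D_{\Delta1}&D_{\Delta2}\\ C_1&D_{1\Delta}&D_{11}&D_{12}\\ C_2&D_{2\Delta}&D_{21}&0\end{bmatrix}
\begin{bmatrix}x\\p\\w\\u\end{bmatrix},\qquad p=\Delta(t)q, \tag{2}
$$

with control $u$, measurement $y$ and performance channel $w\mapsto z$. The *transposed plant* is obtained by transposing the coefficient matrix. Except in Section 4,

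$$\Delta=\operatorname{diag}(\dots,\delta_iI_{n_i},\dots,\Delta_j,\dots)\in\mathbf R^{N\times N},\qquad \|\Delta\|\le1. \tag{3}$$

A *scaling* is a real block-diagonal matrix that is arbitrary on each block $\delta_iI_{n_i}$ and a multiple of the identity on each full block $\Delta_j$. We identify that multiple with a $1\times1$ matrix and put $n_j=1$. A pair of scalings $(W,V)$ is always split into symmetric and skew-symmetric parts as $W=S+T$ and $V=\Sigma+\Gamma$. These are the scalings of [2]. Put

$$\Pi(W)=\begin{bmatrix}S&T^T\\T&-S\end{bmatrix}.$$

For $\gamma>0$ and symmetric $X,Y$, the synthesis inequalities are the following.

**LMI[1].** For every nonzero $(x,p,w)$ for which the matrix equation in (2), with $u=0$, gives $y=0$,

$$2x^TX\dot x+\begin{bmatrix}q\\p\end{bmatrix}^T\Pi(W)\begin{bmatrix}q\\p\end{bmatrix}+\gamma^{-1}|z|^2-\gamma|w|^2<0. \tag{4}$$

**LMI[2].** The same holds for the transposed plant, with $(Y,V)$ in place of $(X,W)$.

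**LMI[3].** $\begin{bmatrix}X&I\\I&Y\end{bmatrix}>0$.

**LMI[4].** $S>0$ and $\Sigma>0$.

Schur complements turn these into inequalities (8)–(11) of [2], which are also affine in $\gamma$. By [2, Theorem 2.1], some linear time-invariant controller passes the scaled Bounded Real test at level $\gamma$ if and only if they have a solution in

$$\mathcal G=\{(W,V):\ S>0,\ V=W^{-1}\}.$$

On $\mathcal G$ we automatically have $\Sigma=VSV^T>0$.

For a set $\mathcal R$ of pairs of scalings, let $\gamma(\mathcal R)$ be the infimum of the levels at which LMI[1]–[4] have a solution with $(W,V)\in\mathcal R$. Solutions persist when $\gamma$ increases. Since the inequalities are strict, $\mathcal R$ and its closure have the same value. Define

$$\gamma_{opt}=\gamma(\mathcal G),\qquad \gamma_{co}=\gamma(\operatorname{co}\mathcal G),\qquad \gamma_{lpv}=\gamma(\{S>0,\ \Sigma>0\}).$$

Then $\gamma_{lpv}\le\gamma_{co}\le\gamma_{opt}$.

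The role of parity is visible in the static *test plant*

$$q=w+u,\qquad z=y=p. \tag{5}$$

It equals its transpose, and LMI[1]–[2] read $S<\gamma I$ and $\Sigma<\gamma I$. Hence $\gamma_{lpv}=0$.

Let $\Delta=\delta I_n$. If $n$ is even, take a skew-symmetric orthogonal matrix $J$. The controller $u=\kappa Jy$ gives the gain $|\delta|(1+\kappa^2\delta^2)^{-1/2}\le1/\kappa$, which is as small as desired.

If $n$ is odd, the feedthrough matrix of any controller has a real eigenvalue $\mu$. Well-posedness for $|\delta|\le1$ forces $|\mu|<1$. The worst high-frequency gain is then at least $\max_{\delta=\pm1}|1-\delta\mu|^{-1}\ge1$. This obstruction is not caused by conservatism of the scalings, and the LPV bound misses it.

## 3 Convex hull of the scaling constraint

For positive definite $n\times n$ matrices, define

$$\phi(S,\Sigma)=\sum_{i=1}^n\sqrt{\lambda_i(S\Sigma)} .$$

The following representation is classical [14].

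**Lemma 3.1 (LMI representation)** *We have*

$$\phi(S,\Sigma)=\max\left\{\operatorname{Tr}U:\ \begin{bmatrix}S&U\\U^T&\Sigma\end{bmatrix}\ge0\right\}.$$

*In particular, $\phi$ is concave and $\phi(S,\Sigma)^2\le\operatorname{Tr}S\,\operatorname{Tr}\Sigma$.*

**Proof:** The admissible matrices are $U=S^{1/2}C\Sigma^{1/2}$ with $\|C\|\le1$. Their largest trace is the sum of the singular values of $\Sigma^{1/2}S^{1/2}$, which is $\phi$. Concavity follows from the representation, and the last inequality is Cauchy–Schwarz. ■

**Theorem 3.2 (Convex hull)** *The set $\operatorname{co}\mathcal G$ consists of the pairs of scalings with $S>0$ and $\Sigma>0$ whose blocks satisfy*

$$
\begin{array}{ll}
\text{no further condition}&\text{if } n_i \text{ is even},\\
S_i\Sigma_i\ge1&\text{if } n_i=1,\\
\phi(S_i,\Sigma_i)>1&\text{if } n_i\ge3 \text{ is odd}.
\end{array}
$$

*The skew-symmetric scalings $T$ and $\Gamma$ are unrestricted.*

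**Proof:** The convex hull of a product is the product of the convex hulls, so consider one block of size $n$. For $n=1$, $\mathcal G$ is a branch of a hyperbola and the claim is elementary. Let $n\ge2$, and let $\mathcal H$ be the set in the statement. It is open, and it is convex by Lemma 3.1.

*Step 1: $\mathcal G\subset\mathcal H$.* Only odd $n$ needs an argument. In that case $Tv=0$ for some real $v\ne0$. Thus $Wv=W^Tv=Sv$, and so $VSv=V^TSv=v$. Averaging gives

$$\Sigma Sv=v. \tag{6}$$

One eigenvalue of $S\Sigma$ is therefore $1$. The others are positive, so $\phi>1$.

*Step 2: unbounded directions.* Let $\mathcal C$ be the closure of $\operatorname{co}\mathcal G$. Suppose $W_0+W_0^T\ge0$, and put $W_t=I+tW_0$. Then $(W_t,W_t^{-1})\in\mathcal G$ and $\|W_t^{-1}\|\le1$ for $t>0$. For any $c\in\mathcal C$,

$$(1-t^{-1})c+t^{-1}(W_t,W_t^{-1})\longrightarrow c+(W_0,0)\qquad(t\to\infty).$$

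Hence $\mathcal C+(W_0,0)\subset\mathcal C$, and by symmetry $\mathcal C+(0,W_0)\subset\mathcal C$. Membership in $\mathcal C$ is thus independent of $T$ and $\Gamma$, and it persists when $S$ or $\Sigma$ increases.

*Step 3: limit points.* In even dimension, take a skew-symmetric orthogonal $J$ and put

$$O_\varepsilon=\varepsilon I+\sqrt{1-\varepsilon^2}\,J,\qquad 0<\varepsilon<1. \tag{7}$$

This matrix is orthogonal, so it and its inverse both have symmetric part $\varepsilon I$.

If $n$ is even, Step 2 and $\varepsilon\to0$ give $(0,0)\in\mathcal C$. Step 2 then gives $\mathcal H\subset\mathcal C$.

If $n$ is odd, use $\operatorname{diag}(1,O_\varepsilon)$ and permute the coordinates. This gives $(e_ie_i^T,e_ie_i^T)\in\mathcal C$ for every $i$. By convexity and Step 2, $(D,D)\in\mathcal C$ for every diagonal $D\ge0$ with $\operatorname{Tr}D\ge1$.

*Step 4: balancing.* For invertible $Q$, the linear map

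$$(W,V)\mapsto(Q^TWQ,\ Q^{-1}VQ^{-T}) \tag{8}$$

preserves $\mathcal G$, and hence $\mathcal C$. Given $S,\Sigma>0$, write $S^{1/2}\Sigma S^{1/2}=OD^2O^T$ with $O$ orthogonal and $D>0$ diagonal. The choice $Q=S^{-1/2}OD^{1/2}$ takes $(S,\Sigma)$ to $(D,D)$, and $\operatorname{Tr}D=\phi(S,\Sigma)$. So $\mathcal H\subset\mathcal C$ for odd $n$ as well.

Since $\mathcal H$ is open, $\mathcal H\subset\operatorname{co}\mathcal G$. Step 1 gives the reverse inclusion. ■

The classical condition $\Sigma\ge S^{-1}$ requires each number $\sqrt{\lambda_i(S\Sigma)}$ to be at least one. With skew-symmetric scalings, an odd block constrains only their sum, and an even block does not constrain them.

The theorem also shows why a concave formulation like that of [2] needs slack variables. Suppose some $n_i\ge2$, and fix the other blocks of $W$ and $V$ at the identity. This slice of $\operatorname{co}\mathcal G$ is open and contains points of $\mathcal G$. A nonnegative concave function that vanishes at one of them vanishes on the whole slice. Thus no nonnegative concave function of $(W,V)$ alone, on a convex domain, has zero set $\mathcal G$.

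### 3.1 The best convex relaxation

By Lemma 3.1 and Theorem 3.2, $\gamma_{co}$ is the value of one LMI program.

**Pb-co:** *minimize $\gamma$ subject to LMI[1]–[4] and, for each block with $n_i$ odd,*

$$\begin{bmatrix}S_i&U_i\\U_i^T&\Sigma_i\end{bmatrix}\ge0,\qquad \operatorname{Tr}U_i=1. \tag{9}$$

A convex set might conceivably give valid lower bounds without containing $\mathcal G$, because LMI[1]–[2] have a special form. The next lemma rules this out, up to closure.

**Lemma 3.3 (Localization)** *Let $(W_0,V_0)\in\mathcal G$ and $\varepsilon>0$. There is a plant for which LMI[1]–[4] at $\gamma=1$ have a solution with scalings $(W_0,V_0)$, and for which every solution at that level satisfies $\|W-W_0\|<\varepsilon$ and $\|V-V_0\|<\varepsilon$.*

**Proof:** Take $x\in\mathbf R^{2N}$, $u=(u_1,u_2)$ and

$$
\begin{aligned}
\dot x&=\tfrac12x+C_\Delta^Tp+B_1w-F_\Delta^Tu_1-\tilde F_1^Tu_2,\\
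q&=C_\Delta x+u_1,\qquad z=C_1x+u_2,\qquad y=(p-F_\Delta x,\ w-F_1x).
\end{aligned}
$$

Here $C_\Delta=\kappa[I\ \ 0]$, $F_\Delta=\kappa[0\ \ I]$ and $\kappa^2=2/\varepsilon$. With $E=C_\Delta^TF_\Delta$, put

$$
F_1=\begin{bmatrix}I\\M_1\\0\end{bmatrix},\quad
C_1=\begin{bmatrix}-E^T\\0\\M_2\end{bmatrix},\quad
\tilde F_1=\begin{bmatrix}I\\\tilde M_1\\0\end{bmatrix},\quad
B_1^T=\begin{bmatrix}-E^T\\0\\\tilde M_2\end{bmatrix},
$$

where all blocks are $2N\times2N$. Then $B_1F_1=C_1^T\tilde F_1=-E$.

When $u=0$ and $y=0$, we have $\dot x=x/2$ and $(q,p)=\kappa x$. The same is true for the transposed plant. So LMI[1]–[2] at $\gamma=1$ are

$$
\begin{aligned}
X+\kappa^2\Pi(W)+EE^T-I+M_2^TM_2-M_1^TM_1&<0,\\
Y+\kappa^2\Pi(V)+EE^T-I+\tilde M_2^T\tilde M_2-\tilde M_1^T\tilde M_1&<0.
\end{aligned}
$$

Every symmetric matrix is a difference of two positive semidefinite matrices. We can therefore choose the four free blocks so that these inequalities become

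$$X<2I-\kappa^2\Pi(W-W_0),\qquad Y<2I-\kappa^2\Pi(V-V_0).$$

At $(W_0,V_0)$, the choice $X=Y=\frac32I$ solves all the LMIs.

Conversely, LMI[3] implies $X,Y>0$. Hence $\Pi(W-W_0)<\varepsilon I$ and $\Pi(V-V_0)<\varepsilon I$. The quadratic form of $\Pi(W)$ is $(q+p)^TW(q-p)$, so the largest eigenvalue of $\Pi(W)$ is $\|W\|$. This proves the claim. ■

**Theorem 3.4 (Optimality)** *Fix a structure (3).*

*(i) Let $\mathcal R$ be a convex set of pairs of scalings such that $\gamma(\mathcal R)\le\gamma_{opt}$ for every plant with this structure. Then $\gamma(\mathcal R)\le\gamma_{co}$ for every such plant.*

*(ii) The equality $\gamma_{co}=\gamma_{lpv}$ holds for every such plant if and only if all $n_i$ are even.*

**Proof:** (i) The plant of Lemma 3.3 has $\gamma_{opt}<1$, because the LMIs are strict. Hence $\gamma(\mathcal R)<1$, and $\mathcal R$ contains a pair within $\varepsilon$ of $(W_0,V_0)$. The closure of $\mathcal R$ therefore contains $\mathcal G$. Being convex, it contains $\operatorname{co}\mathcal G$.

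(ii) Sufficiency follows from Theorem 3.2. If $n_i$ is odd, any solution of **Pb-co** for the test plant satisfies $1\le\phi(S_i,\Sigma_i)<n_i\gamma$. Thus $\gamma_{co}\ge1/n_i$, whereas $\gamma_{lpv}=0$. ■

The large example of [2] has five parameters, each repeated twice. Its LPV bound is therefore already the best bound of this kind. For the pendulum of [2], with $\Delta=\operatorname{diag}(\delta_1,\delta_2I_2)$, the only additional inequality is $S_1\Sigma_1\ge1$.

## 4 Full-block scalings and general uncertainty sets

Let $\Delta(t)$ now range over a compact convex set $\mathbf U\subset\mathbf R^{N\times N}$ that contains $0$ in its relative interior. Write symmetric $2N\times2N$ matrices as

$$\Pi=\begin{bmatrix}R&G^T\\G&-L\end{bmatrix},\qquad \tilde\Pi=\begin{bmatrix}\tilde R&\tilde G^T\\\tilde G&-\tilde L\end{bmatrix}.$$

We use the standard full-block classes with a definite diagonal block [16]:

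$$
\begin{aligned}
\mathcal P&=\Big\{\Pi:\ L>0,\ \begin{bmatrix}I\\\Delta\end{bmatrix}^T\Pi\begin{bmatrix}I\\\Delta\end{bmatrix}>0\ \ \forall\Delta\in\mathbf U\Big\},\\
\tilde{\mathcal P}&=\Big\{\tilde\Pi:\ \tilde R>0,\ \begin{bmatrix}-\Delta^T\\I\end{bmatrix}^T\tilde\Pi\begin{bmatrix}-\Delta^T\\I\end{bmatrix}<0\ \ \forall\Delta\in\mathbf U\Big\}.
\end{aligned}
$$

These are nonempty open convex cones, on which $R>0$ and $\tilde L>0$. By the dualization lemma [16], inversion maps $\mathcal P$ onto $\tilde{\mathcal P}$.

In LMI[1], $\Pi$ replaces $\Pi(W)$. In LMI[2], the scaling term becomes minus the quadratic form of $\tilde\Pi$ at $(-p,q)$. LMI[3] is unchanged. The values $\gamma_{opt}$, $\gamma_{co}$ and $\gamma_{lpv}$ now correspond respectively to

$$\mathcal F=\{(\Pi,\Pi^{-1}):\Pi\in\mathcal P\},\qquad \operatorname{co}\mathcal F,\qquad \mathcal P\times\tilde{\mathcal P}.$$

For the test plant, the LMIs are $R<\gamma I$ and $\tilde L<\gamma I$.

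We need a way to recognize skew symmetry from ranks. For tuples $M=(M_1,\dots,M_m)$ and $Z=(Z_1,\dots,Z_m)$ of complex matrices, put

$$r_M(Z)=\operatorname{Rank}\sum_iM_i\otimes Z_i^T,\qquad Z^T=(Z_1^T,\dots,Z_m^T).$$

**Lemma 4.1 (Rank test)** *Let $M_1,\dots,M_m$ be real $N\times N$ matrices. Suppose that*

*(a) $r_M(Z)=r_M(Z^T)$ for all tuples $Z$ of complex rectangular matrices;*

*(b) $r_M(Z)$ is even whenever $Z=Z^T$.*

*Then there is a real invertible $J$ such that every $JM_i$ is skew-symmetric.*

The proof is given in Appendix A.

**Theorem 4.2 (When gain scheduling is the convex hull)** *For $\mathbf U$ as above and full-block scalings, the following statements are equivalent.*

*(i) There is a real invertible $J$ such that $J\Delta$ is skew-symmetric for every $\Delta\in\mathbf U$.*

*(ii) $\operatorname{co}\mathcal F=\mathcal P\times\tilde{\mathcal P}$.*

*(iii) $\gamma_{co}=\gamma_{lpv}$ for every plant.*

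*(iv) $\gamma_{opt}=0$ for the test plant (5).*

**Proof:** (i)⇒(ii). Put

$$\Pi_0=\begin{bmatrix}0&J\\J^T&0\end{bmatrix}.$$

Since $J\Delta+\Delta^TJ^T=0$, adding a multiple of $\Pi_0$ preserves $\mathcal P$. Since $\Delta J^{-T}+J^{-1}\Delta^T=0$, adding a multiple of $\Pi_0^{-1}$ preserves $\tilde{\mathcal P}$.

For $\Pi\in\mathcal P$, the inverses of $\Pi\pm t\Pi_0$ tend to zero as $t\to\infty$. Averaging the two corresponding points of $\mathcal F$ shows that $(\Pi,0)$ lies in the closure of $\operatorname{co}\mathcal F$. The same holds for $(0,\tilde\Pi)$ with $\tilde\Pi\in\tilde{\mathcal P}$. Midpoints of such pairs fill the open set $\mathcal P\times\tilde{\mathcal P}$, which proves (ii).

(ii)⇒(iii) is immediate.

(iii)⇒(iv). The test plant has $\gamma_{lpv}=0$, and hence $\gamma_{co}=0$. The linear function $\operatorname{Tr}(R+\tilde L)$ thus has infimum zero on $\operatorname{co}\mathcal F$, and therefore on $\mathcal F$. Since $R,\tilde L>0$, this gives $\gamma_{opt}=0$.

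(iv)⇒(i). We may assume $\mathbf U\ne\{0\}$. Choose a basis $M_1,\dots,M_m$ of its span with $\pm M_i\in\mathbf U$. We verify the hypotheses of Lemma 4.1.

For each $\varepsilon>0$, take a pair in $\mathcal F$ with $R,\tilde L<\varepsilon I$. Define

$$\mathsf A=\begin{bmatrix}R^{-1/2}G^T\\L^{1/2}\end{bmatrix},\qquad \mathsf B=R^{-1/2}.$$

Block inversion gives $\mathsf A^T\mathsf A=L+GR^{-1}G^T=\tilde L^{-1}$. All $N$ singular values of $\mathsf A$ and of $\mathsf B$ therefore exceed $\varepsilon^{-1/2}$.

The inequalities defining $\mathcal P$, taken at $\pm M_i$, say that

$$R-M_i^TLM_i\pm(G^TM_i+M_i^TG)>0.$$

It follows that $\|L^{1/2}M_i\mathsf B\|<1$, and that the symmetric part of $R^{-1/2}G^TM_i\mathsf B$ has norm less than $1/2$. Consequently

$$\mathsf AM_i\mathsf B=\begin{bmatrix}\Omega_i\\0\end{bmatrix}+C_i,\qquad \Omega_i^T=-\Omega_i,\qquad \|C_i\|\le2. \tag{10}$$

Fix a tuple $Z$, and let $r=r_M(Z)$. The matrix

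$$(\mathsf A\otimes I)\Big(\sum_iM_i\otimes Z_i^T\Big)(\mathsf B\otimes I)$$

has exactly $r$ nonzero singular values, and all of them tend to infinity as $\varepsilon\to0$. Apart from zero rows, (10) shows that it differs from

$$\Omega(Z)=\sum_i\Omega_i\otimes Z_i^T$$

by a matrix of norm at most $2\sum_i\|Z_i\|$. Hence the $r$ largest singular values of $\Omega(Z)$ tend to infinity, and the others stay bounded.

Now $\Omega(Z^T)=-\Omega(Z)^T$ has the same singular values as $\Omega(Z)$. This proves (a). If $Z=Z^T$, then $\Omega(Z)$ is complex skew-symmetric, and its nonzero singular values occur in equal pairs [11]. This proves (b). Lemma 4.1 gives (i). ■

Condition (i) forces every $\Delta\in\mathbf U$ to have even rank. For the structure (3), it therefore holds exactly when all $n_i$ are even. The dichotomy of Theorem 3.4(ii) thus survives the passage to full-block scalings.

For general sets, even rank is not sufficient. The disc of matrices $\left[\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right]$ with $a^2+b^2\le1$ fails (i), because the skew-symmetric $2\times2$ matrices form only a line. Nor is even size necessary: a ball of skew-symmetric $3\times3$ matrices satisfies (i) with $J=I$. Deciding (i) is the skew-symmetrization problem, for which Ivanyos and Qiao give a polynomial-time algorithm [12].

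## 5 Exact examples and sums of squares

We return to the scalings of Section 2, with $\Delta=\delta I_n$.

### 5.1 A family of weighted plants

Let $\Psi(s)=D+C(sI-A)^{-1}B$ have $n$ rows, with $A$ Hurwitz. Consider

$$q=\Psi(s)w+u,\qquad z=\Psi(s)^Tp,\qquad y=p, \tag{11}$$

realized with the states $\dot\xi=A\xi+Bw$ and $\dot\eta=A^T\eta+C^Tp$.

**Proposition 5.1** *For every plant (11), $\gamma_{lpv}=0$. If $n$ is even, then also $\gamma_{opt}=0$. If $n$ is odd, then*

$$\gamma_{opt}/n\le\gamma_{co}\le\gamma_{opt}.$$

*Both ends are attained for every odd $n$:*

*(i) if $\Psi=I_n$, then $\gamma_{co}=1/n$ and $\gamma_{opt}=1$;*

*(ii) if $\Psi=(1,b,\dots,b^{n-1})^T$ with $b(s)=(1-s)/(1+s)$, then $\gamma_{co}=\gamma_{opt}=1$.*

**Proof:** Since $y=0$ means $p=0$, the scaling term in LMI[1] is $q^TSq$. The transposed plant is the same plant with its two groups of states exchanged. Hence the LMIs do not involve $T$ or $\Gamma$.

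Put $h(S)=\|S^{1/2}\Psi\|_\infty^2$. We claim that, for $S,\Sigma>0$, the LMIs are solvable exactly when

$$h(S)<\gamma,\qquad h(\Sigma)<\gamma. \tag{12}$$

Setting $\eta=0$ in LMI[1] gives the Bounded Real inequality for $h(S)<\gamma$. The dual argument gives $h(\Sigma)<\gamma$.

Conversely, let $X_1,Y_2>0$ solve these two Bounded Real inequalities, and let $AP+PA^T=-I$. For large $\lambda$, the matrices $X=\operatorname{diag}(X_1,\lambda P)$ and $Y=\operatorname{diag}(\lambda P,Y_2)$ satisfy LMI[1]–[3]. This proves the claim.

Taking $S=\Sigma=\varepsilon I$ gives $\gamma_{lpv}=0$. For even $n$, taking $W=O_\varepsilon$ gives $\gamma_{opt}=0$.

Let $n$ be odd, and suppose that (12) holds with $\phi(S,\Sigma)\ge1$. After the balancing map (8), $S$ and $\Sigma$ equal one positive diagonal matrix. Its largest entry, say the first, is at least $1/n$. For small $\varepsilon$, the symmetric parts of $\operatorname{diag}(1,O_\varepsilon)$ and of its inverse are at most $n$ times that matrix. Undoing (8) gives a point of $\mathcal G$ with $S'\le nS$ and $\Sigma'\le n\Sigma$. Hence $\gamma_{opt}\le n\gamma$.

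In case (i), $h(S)=\|S\|$. Equation (6) gives $\gamma_{opt}\ge1$, and $W=I$ gives equality. Multiples of the identity show that $\gamma_{co}\le1/n$.

In case (ii), $b(j\omega)$ runs over the unit circle, and the mean of $\Psi^*S\Psi$ over that circle is $\operatorname{Tr}S$. Thus $h(S)\ge\operatorname{Tr}S$, with equality for diagonal $S$. Lemma 3.1 gives $\gamma_{co}\ge1$. The scaling $W=\operatorname{diag}(1,O_\varepsilon)$ gives $\gamma_{opt}\le1+(n-1)\varepsilon$. ■

### 5.2 Degree of sum-of-squares certificates

Fix $\gamma$, and write the LMIs as positivity conditions on affine matrices $\mathsf L_j$. A polynomial $g$ in the decision variables has a *certificate of degree $d$* if

$$g=\sigma+\sum_{j,l}v_{jl}^T\mathsf L_jv_{jl}+\sum_\alpha h_\alpha f_\alpha, \tag{13}$$

with every term of degree at most $d$. Here $\sigma$ is a sum of squares, the $v_{jl}$ are polynomial vectors, the $h_\alpha$ are polynomials, and the $f_\alpha$ are the entries of $WV-I$ and $VW-I$. Certificates of this form underlie [9, 17]. A certificate for $g=-1$ proves that the level $\gamma$ is infeasible.

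We use Grigoriev's lower bound for the parity principle [7]. Consider variables $t_{ij}=t_{ji}$, for distinct $i,j\le n$, and the perfect matching equations

$$t_{ij}^2-t_{ij}=0,\qquad \sum_{j\ne i}t_{ij}-1=0. \tag{14}$$

There is $c_0>0$ such that, for all large odd $n$, one cannot write $-1$ as a sum of squares plus a polynomial combination of (14) with all terms of degree below $c_0n$.

**Theorem 5.2 (Degree bound)** *There is $c>0$ such that the following hold for all large odd $n$.*

*(i) For any plant (11) and any $\gamma>0$, the polynomial $-1$ has no certificate of degree below $cn$.*

*(ii) Let $g(W,V)$ be affine, nonnegative on $\mathcal G$, and negative somewhere on $\{S>0,\ \Sigma>0\}$. Then $g$ has no certificate of degree below $cn$ from LMI[4] and (1).*

**Proof:** Following Tutte [19], associate with the matching variables the skew-symmetric matrix

$$J(t)=\sum_{i<j}t_{ij}(e_ie_j^T-e_je_i^T).$$

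In a certificate of degree $d$, substitute

$$S=\Sigma=\varepsilon I,\qquad T=-\Gamma=\sqrt{1-\varepsilon^2}\,J(t).$$

In case (i), choose $\varepsilon$ so that (12) holds, and substitute constant solutions for $X$ and $Y$. The LMIs do not involve $T$ or $\Gamma$, so each $\mathsf L_j$ becomes a constant positive definite matrix.

In case (ii), Step 2 of Theorem 3.2 shows that $g$ is independent of $T,\Gamma$ and nondecreasing in $S,\Sigma$. So $g$ becomes a negative constant when $\varepsilon$ is small.

In both cases, the left side of (13) is now a negative constant, and the first two terms on the right are sums of squares. Moreover,

$$WV-I=VW-I=-(1-\varepsilon^2)\big(J(t)^2+I\big).$$

Write $\equiv$ for equality modulo (14). The diagonal entries of $J(t)^2+I$ are $1-\sum_jt_{ij}^2\equiv0$. The other entries are signed sums of monomials $\mu=t_{ij}t_{jl}$ with $i\ne l$. Using only terms of degree at most four,

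$$\mu\equiv\mu^2,\qquad -\mu\equiv\sum_{k\notin\{i,j,l\}}(t_{ij}t_{jk})^2.$$

The second relation comes from multiplying the equation for vertex $j$ by $t_{ij}$. For any polynomial $h$ of degree at most $d-2$, the identity

$$h\mu=\tfrac14(h+1)^2\mu+\tfrac14(h-1)^2(-\mu)$$

therefore expresses $h\mu$ as a sum of squares modulo (14), in degree at most $2d$.

After rescaling, we have refuted (14) in degree $2d$. Hence $d\ge c_0n/2$. ■

Adding a ball constraint of sufficiently large radius does not change the conclusion, since $\operatorname{Tr}J(t)^TJ(t)\equiv n$.

On the plants of Proposition 5.1(ii), the single LMI (9) of size $2n$ thus certifies the global optimum. The standard moment matrix must have $n^{\Omega(n)}$ rows before a certificate (13) can give any positive lower bound.

## 6 Concluding remarks

For the block-diagonal scalings of [2], the convex consequences of the inversion constraint are exactly the positivity of $S,\Sigma$ and one inequality for each odd block. For full-block scalings, the LPV bound equals the convex hull bound on all plants precisely when the uncertainty set can be made skew-symmetric.

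The scope of these results suggests several further questions.

- Theorem 3.4 concerns convex conditions on the scalings that are valid for all plants with a given structure. Branching, plant-specific bounds and products with the plant LMIs use more information and can do better. We have not determined the hull over a bounded branching region.
- When Theorem 4.2(i) fails, we know that the full-block hull improves the LPV bound on some plant, but we have no explicit description of that hull.
- The guarantee $\gamma_{co}\ge\gamma_{opt}/n$ is proved only for the plants (11) with $n$ odd. We have not measured the improvement on engineering examples.

## A Proof of the rank test

Derksen, Klep, Makam and Volčič [4] showed that ranks of the type $r_M(Z)$ determine a tuple up to equivalence. The alternative between symmetric and skew-symmetric indecomposables is also standard; see [5]. The argument below derives what is needed of both, and uses symmetric tuples $Z$ to detect the parity of multiplicities.

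Work over $\mathbf C$. A *morphism* from a tuple $H$ to a tuple $M$ is a pair $(F,F')$ with $M_iF=F'H_i$ for all $i$. It is an isomorphism if both matrices are invertible. We use two standard facts [3].

- Every tuple is a direct sum of indecomposable tuples, uniquely up to isomorphism and order.
- Every endomorphism $e$ of an indecomposable tuple is a scalar $\lambda(e)$ plus a nilpotent. The map $\lambda$ is linear and multiplicative.

It follows that the multiplicity of an indecomposable $H$ in $M$ is the rank of the pairing

$$\operatorname{Hom}(M,H)\times\operatorname{Hom}(H,M)\to\mathbf C,\qquad (g,f)\mapsto\lambda(gf). \tag{15}$$

Indeed, the pairing splits over the summands of $M$. It has rank one on each copy of $H$ and vanishes on the other summands.

The indecomposables of sizes $1\times0$ and $0\times1$ will be called *trivial*. For every other indecomposable $H$, the block row $[H_1\cdots H_m]$ is surjective and the block column of the $H_i$ is injective. Otherwise a trivial summand would split off.

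*Step 1: a rank formula for multiplicities.* Let $H$ be a nontrivial indecomposable. Choose matrices $K_i$ whose block column is a basis of the kernel of $[H_1\cdots H_m]$. Choose $K_i'$ whose block row is a basis of the left kernel of the block column of the $H_i$.

Let $\Phi_Z$ be the linear map $F\mapsto\sum_iM_iFZ_i$. Its rank is $r_M(Z)$.

A matrix $F$ extends to a morphism $f=(F,F'):H\to M$ if and only if $\Phi_K(F)=0$, and the extension is unique. Similarly, $G'$ extends uniquely to a morphism $g=(G,G'):M\to H$ if and only if $\sum_iK_i'G'M_i=0$. The latter condition says that $G'$ annihilates the range of $\Phi_{K'}$ under the trace pairing.

The map $e=(E,E')\mapsto(E'H_i)_i$ is injective on the endomorphisms of $H$. Hence there are matrices $\Lambda_i$, depending only on $H$, such that

$$\lambda(e)=\sum_i\operatorname{Tr}(E'H_i\Lambda_i). \tag{16}$$

For $e=gf$ we have $E'H_i=G'M_iF$, and so $\lambda(gf)=\operatorname{Tr}(G'\Phi_\Lambda(F))$. The rank of (15) is therefore the rank of the map $\ker\Phi_K\to\operatorname{coker}\Phi_{K'}$ induced by $\Phi_\Lambda$.

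Now put

$$Z_i=\begin{bmatrix}\Lambda_i&K_i\\K_i'&0\end{bmatrix},\qquad\text{so that}\qquad \Phi_Z=\begin{bmatrix}\Phi_\Lambda&\Phi_{K'}\\\Phi_K&0\end{bmatrix}.$$

The rank of this block operator is the sum of the ranks of $\Phi_K$, $\Phi_{K'}$ and the induced map. Thus, for every tuple $M$,

$$\operatorname{mult}_H(M)=r_M(Z)-r_M(K)-r_M(K'). \tag{17}$$

*Step 2: pairing summands with their transposes.* By (a), $r_{M^T}(Z)=r_M(Z^T)=r_M(Z)$ for all $Z$. Formula (17) then shows that $H$ and $H^T$ have equal multiplicities in $M$, for every nontrivial $H$. The sum $H\oplus H^T$ is isomorphic to the skew-symmetric tuple

$$\begin{bmatrix}0&H_i\\-H_i^T&0\end{bmatrix}. \tag{18}$$

This accounts for all nontrivial summands with $H\not\cong H^T$. It also shows that the nontrivial part of $M$ is square. The trivial summands therefore form a square zero block, which is skew-symmetric.

*Step 3: summands isomorphic to their transposes.* Let $(F,F'):H\to H^T$ be an isomorphism. Then $(F'^T,F^T)$ is also a morphism from $H$ to $H^T$. The non-isomorphisms form a linear subspace, so at least one of

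$$(F\pm F'^T,\ F'\pm F^T)$$

is an isomorphism. With the minus sign, the matrices $(F'-F^T)H_i$ are skew-symmetric, and nothing more is needed. With the plus sign, the matrices $(F'+F^T)H_i$ are symmetric.

We may thus assume $H_i=H_i^T$ and take $K_i'=K_i^T$. If $e=(E,E')$ is an endomorphism, then so is $e^*=(E'^T,E^T)$. It satisfies $\lambda(e^*)=\lambda(e)$, and $E^TH_i=(E'H_i)^T$. Applying (16) to $e^*$ shows that $\Lambda^T$ can replace $\Lambda$. By averaging, we may take $\Lambda=\Lambda^T$.

Then $Z=Z^T$ in (17). By (a) and (b),

$$\operatorname{mult}_H(M)=r_M(Z)-2r_M(K)$$

is even. The copies of $H$ can therefore be paired as in (18).

*Step 4: conclusion.* We have found invertible complex matrices $P,Q$ such that every $PM_iQ$ is skew-symmetric. Then $J=Q^{-T}P$ makes every $JM_i$ skew-symmetric.

The equations $JM_i+M_i^TJ^T=0$ are linear with real coefficients. The determinant is not identically zero on their complex solution space, so it is not identically zero on their real solution space. A real invertible $J$ therefore exists. ■
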